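# Exact Convergence Rates for Stochastic Gradient Descent under the Noiseless Linear Model without Uniform Regularity of the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-pass, fixed step-size stochastic gradient descent for least squares when the output is an exact linear function $\langle\theta_*,X\rangle$ of a bounded feature vector $X$ with covariance $\Sigma$. Berthier, Bach and Gaillard obtained a generalization error of order $n^{-1-s}$ when $\Vert\Sigma^{-s/2}\theta_*\Vert$ is finite and $\Vert\Sigma^{-s/2}X\Vert$ is uniformly bounded. We show that, for $0<s<1$, the uniform bound can be replaced by a moment of order $2/s$, and by no smaller moment. More generally, we determine up to constants the worst-case error of the last iterate under a source condition, a uniform bound and a moment bound with separate exponents. Under the classical source and capacity conditions alone, with exponents $s$ and $c$, this error is of order $n^{-1-c\min(s,1)}$. We also characterize the convergence exponent of every individual problem. As an application, the Sobolev exponent known for uniform inputs on the torus is guaranteed for every input distribution on $\mathbb R^d$ with finite moments.

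## 1 Introduction

Stochastic gradient descent (SGD) on a least-squares problem usually needs averaging or decreasing step-sizes in order to converge. Neither is needed under the noiseless linear model $Y=\langle\theta_*,X\rangle$, and the generalization error can then decay faster than $1/n$. This paper determines how much faster, with bounds that do not depend on the dimension.

The reference result is due to Berthier, Bach and Gaillard [3]. Let $\Sigma=\mathbb E[X\otimes X]$. If $\Vert\Sigma^{-s/2}\theta_*\Vert$ is finite and $\Vert\Sigma^{-a/2}X\Vert$ is uniformly bounded, they prove that SGD has exponent at least $\min(s,a)$. Here, exponent $\beta$ means a reconstruction error of order $n^{-\beta}$ and a generalization error of order $n^{-\beta-1}$. Their lower bound involves the features only when $\Vert\Sigma^{-a/2}X\Vert$ is infinite with positive probability.

This leaves open the case where $\Vert\Sigma^{-a/2}X\Vert$ is finite but unbounded, which is common. For a Gaussian or Matérn kernel with Gaussian inputs, the uniform bound fails for every $a>0$. The theorem of [3] then gives the rate $1/n$ for the generalization error and no rate for the reconstruction error, however regular $\theta_*$ is.

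**Contributions.** Our main result is an upper bound that uses moments of the regularity of the features, together with a lower bound that matches it up to constants, in both the number of samples and the step-size. The table gives the resulting exponents for bounded features and an optimum of regularity $s$. Each entry of the last column is optimal.

| Assumption on the features | Known exponent [3, 5, 19] | This paper |
|---|---|---|
| $\operatorname{Tr}\Sigma^{1-c}<\infty$ | $0$ | $c\min(s,1)$ |
| $\mathbb E\Vert\Sigma^{-s/2}X\Vert^{2/s}<\infty$, with $s<1$ | $0$ | $s$ |
| $\Vert\Sigma^{-a/2}X\Vert$ bounded and $\mathbb E\Vert\Sigma^{-c/2}X\Vert^{2q}<\infty$ | $\min(s,a)$ | $\min\left(s,\ c,\ a+qs\frac{c-a}{1-a}\right)$ |

In Section 2.2 we characterize the exponent of each individual problem, which closes the gap between the two bounds of [3]. The main new tool is a comparison, in every $L^p$ norm, between the residuals accumulated by SGD and by gradient flow. Section 3 applies these results to kernel methods with arbitrary input distributions, and gives a problem whose exponent depends on the step-size. Section 4 treats misspecified models.

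**Comparison to the existing literature on linear / kernel regression.** The generalization bound of [3] concerns the best of the past iterates. Varre, Pillaud-Vivien and Flammarion [19] proved it for the last iterate, with a step-size that depends on the regularity of the features. Dereziński and Dong [5] proved the last-iterate rate $O(1/n)$ with the step-size of [3]; see [15] for smooth convex losses. Applying their bound from iteration $n/2$ turns the reconstruction bound of [3] into a last-iterate bound. We therefore do not claim the passage to the last iterate as new. Our improvement concerns the exponent, which remains $\min(s,a)$ in these works. Related results in Hilbert spaces include weak convergence rates [8] and almost sure convergence [7].

Source and capacity conditions are standard [4], and the uniform bound is the embedding condition of [6, 14]. Many analyses of SGD assume a bounded kurtosis or a similar fourth-moment inequality, for instance [21]. The capacity condition then implies a weak form of the uniform bound with $a=c$, so the product of exponents in the table does not appear.

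Other algorithms can be faster than plain SGD. Kahalé [11] adds a horizon-dependent initial regularization and obtains the rate $n^{-1-s}$, up to logarithms, for $s\le1$ and without regularity of the features. Our lower bound shows that this is a polynomial gain over plain SGD. Throughout, "optimal" refers to the worst case of plain SGD, not to minimax rates.

Several ideas in our proofs have earlier sources. Bounding the sum of the risks and interpolating between powers of $\Sigma$ come from [3]. Second-moment recursions and their perturbation expansions are used in [2, 10, 19], and renewal equations for SGD in [12]. The function $h$ of Section 2.2 is a square function in the spirit of [17].

## 2 Linear regression

### 2.1 Setting and main results

Let $X$ be a random vector in a separable Hilbert space $\mathcal H$ such that

$$\Vert X\Vert^2\le R_0\quad\text{a.s.},\tag{1}$$

and let $Y=\langle\theta_*,X\rangle$. Given independent copies $(X_n,Y_n)$ of $(X,Y)$, SGD computes

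$$\theta_0=0,\qquad\theta_n=\theta_{n-1}-\gamma\left(\langle\theta_{n-1},X_n\rangle-Y_n\right)X_n.\tag{2}$$

We write $\eta_n=\theta_n-\theta_*$. The reconstruction error is $\Vert\eta_n\Vert^2$. The generalization error is $\mathcal R(\theta_n)=\frac12\langle\eta_n,\Sigma\eta_n\rangle$, where $\mathcal R(\theta)=\frac12\mathbb E[(\langle\theta,X\rangle-Y)^2]$.

We replace $\mathcal H$ by the closure of the range of $\Sigma$, which contains $X$ a.s., and $\theta_*$ by its projection. Then $\Sigma$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $0<\lambda_i\le R_0$. The regularity of a vector $x$ is measured by

$$\ell_\beta(x)=\Vert\Sigma^{-\beta/2}x\Vert^2=\sum_i\lambda_i^{-\beta}\langle x,e_i\rangle^2\in[0,\infty].$$

The $L^p$ norm of a random variable is denoted $\Vert\cdot\Vert_p$.

**Theorem 1 (upper bound).** *Let $s>0$, $c\in(0,1)$, $a\in[0,c]$ and $q\in[1,\infty)$. Assume that*

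- *(a) (regularity of the optimum) $\ell_s(\theta_*)<\infty$,*
- *(b) (uniform regularity of the features) $\ell_a(X)\le R_a$ a.s.,*
- *(c) (regularity of the features in $L^q$) $\Vert\ell_c(X)\Vert_q\le T$.*

*Define*

$$\tau=\min\Big(1,\frac{qs}{1-a}\Big),\qquad\alpha=a+\tau(c-a),\qquad\alpha_*=\min(s,\alpha).$$

*For every $0<\gamma\le1/R_0$ and $n\ge1$,*

1. *(reconstruction error) $\ \mathbb E\Vert\theta_n-\theta_*\Vert^2\le C_s\,\mathcal E_n$,*
2. *(generalization error) $\ \mathbb E\,\mathcal R(\theta_n)\le C_s\,\mathcal E_n/(\gamma n)$,*

*where $C_s$ depends only on $s$, and*

$$\mathcal E_n=\frac{\ell_s(\theta_*)}{(\gamma n)^s}+\frac{\gamma B}{(\gamma n)^\alpha},\qquad B=R_a^{1-\tau+\tau/q}\,T^\tau\,\ell_{(1-a)\tau/q}(\theta_*).$$

*Moreover, $n^{\alpha_*}\Vert\theta_n-\theta_*\Vert^2\to0$ almost surely and in $L^1$, and $n^{\alpha_*+1}\mathbb E\,\mathcal R(\theta_n)\to0$.*

The constant $B$ is finite because $(1-a)\tau/q\le s$. Assumption (b) always holds with $a=0$. Since $\mathbb E\,\ell_c(X)=\operatorname{Tr}\Sigma^{1-c}$, assumption (c) with $q=1$ is the capacity condition. The same identity shows that $c\ge1$ would force $\mathcal H$ to be finite-dimensional.

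**Theorem 2 (lower bound).** *Fix $s,c,a,q$ as in Theorem 1. Let $\mathcal P$ be the class of problems satisfying (1) and (a)–(c) with $R_0=2$, $R_a=T=6$ and $\ell_s(\theta_*)\le1$. Let $0<\gamma\le1/2$.*

1. *(fixed horizon) There is $\delta_s>0$, depending only on $s$, such that for every $n\ge1/\gamma$ some problem in $\mathcal P$ satisfies*
$$\min\Big(\mathbb E\Vert\theta_n-\theta_*\Vert^2,\ \gamma n\,\mathbb E\,\mathcal R(\theta_n)\Big)\ge\delta_s\left(\frac1{(\gamma n)^s}+\frac\gamma{(\gamma n)^\alpha}\right).$$
2. *(fixed problem) For every positive sequence $\varepsilon_n\to0$, there is a problem in $\mathcal P$ for which $\mathbb E\Vert\theta_n-\theta_*\Vert^2$ is not $O(\varepsilon_nn^{-\alpha_*})$ and $\mathbb E\,\mathcal R(\theta_n)$ is not $O(\varepsilon_nn^{-\alpha_*-1})$.*

On $\mathcal P$ we have $B\le36\cdot2^s$, so the two theorems match up to a factor that depends only on $s$. The worst-case exponent of SGD is therefore exactly

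$$\alpha_*=\min\left(s,\ c,\ a+qs\,\frac{c-a}{1-a}\right).\tag{3}$$

It is strictly larger than $\min(s,a)$ whenever $s>a$ and $c>a$. The step-size $1/R_0$ attains it without knowledge of $s$, $c$, $a$ or $q$.

The third term of (3) has a simple interpretation when $a=0$ and $q=1$. While SGD removes the error from a direction of eigenvalue $\lambda$, it can move a constant fraction of this error to directions of eigenvalue $1/n$, where it remains until time $n$. This requires the slow directions to have total variance of order $\lambda$, and the capacity condition then forces $\lambda\lesssim n^{-c}$. The source condition allows an initial error $\lambda^s\approx n^{-cs}$ in such a direction.

**Remark 1 (the critical moment).** Take $a=0$ and $c=s<1$. Then $\alpha_*=\min(s,qs^2)$, which equals $s$ if and only if $q\ge1/s$. Thus the uniform bound on $\Vert\Sigma^{-s/2}X\Vert$ in [3, Theorem 1] can be replaced by a moment of order $2/s$, and this order cannot be lowered.

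**Remark 2 (uniformly regular features).** Take $s=c=a$ and $T=R_a$, and let $q\to\infty$. Then $B\to R_a\Vert\theta_*\Vert^2$, and we recover the bounds of [3, Theorem 1] up to a factor depending only on $s$.

**Remark 3 (unbounded features).** When $q=1$, conclusions 1 and 2 of Theorem 1 remain true if (1) and (b) are replaced by the weaker conditions of [3, Remark 3]:

$$\mathbb E\left[\Vert X\Vert^2X\otimes X\right]\preccurlyeq R_0\Sigma,\qquad\mathbb E\left[\ell_a(X)\,X\otimes X\right]\preccurlyeq R_a\Sigma.\tag{4}$$

Theorem 1 and Remark 3 are deduced in Appendix B from the results of the next subsection. Theorem 2 is proved in Appendix C.

### 2.2 Cumulated residuals and general results

A sample $x$ perturbs the iterate in proportion to its residual $\langle\eta_k,x\rangle$. Irregular features therefore slow SGD down only if they also have large residuals. To quantify this, define the *cumulated residual*

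$$g(x)=\gamma\sum_{k\ge0}\mathbb E\langle\eta_k,x\rangle^2,$$

and, with the convention $0\cdot\infty=0$,

$$w_i=\langle\theta_*,e_i\rangle^2+\gamma\,\mathbb E\left[g(X)\langle X,e_i\rangle^2\right],\qquad D(\beta)=\sum_i\frac{w_i}{\lambda_i^\beta}=\ell_\beta(\theta_*)+\gamma\,\mathbb E\left[g(X)\ell_\beta(X)\right].$$

The next theorem says that SGD behaves like gradient descent started with squared error $w_i$ in direction $e_i$.

**Theorem 3 (two-sided bound for every problem).** *Assume (1), and let $0<\gamma\le1/R_0$ and $\beta>0$. With constants that depend only on $\beta$, for all $n\ge1$:*

1. $\displaystyle\frac14\sum_iw_i(1-\gamma\lambda_i)^{2n}\le\mathbb E\Vert\eta_n\Vert^2\le C_\beta\sum_iw_i\min\left(1,(\gamma n\lambda_i)^{-\beta}\right)$,
2. $\displaystyle\mathbb E\,\mathcal R(\theta_n)\le\frac{C_\beta}{\gamma n}\sum_iw_i\min\left(1,(\gamma n\lambda_i)^{-\beta}\right)$,
3. $\displaystyle\sum_{k\ge0}(k+1)^{\beta-1}\mathbb E\Vert\eta_k\Vert^2\ \asymp\ \gamma\sum_{k\ge0}(k+1)^\beta\,\mathbb E\,\mathcal R(\theta_k)\ \asymp\ \gamma^{-\beta}D(\beta)$, *where infinite values are allowed.*

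The exponent of a given problem is thus

$$\beta_*=\sup\{\beta\ge0:D(\beta)<\infty\}.\tag{5}$$

Indeed, for $0<\beta<\beta_*$ the two errors are $O(n^{-\beta})$ and $O(n^{-\beta-1})$ by conclusions 1 and 2. For $\beta>\beta_*$, conclusion 3 excludes both estimates. The upper bound of [3] corresponds to the inequality $\mathbb E\,g(X)\le\Vert\theta_*\Vert^2$, and their lower bound to $g(X)\ge\gamma\langle\theta_*,X\rangle^2$.

To use (5), we need more information on $g$ than its mean. We compare it with the cumulated residual of gradient flow, which is explicit. Let

$$h(x)=\int_0^\infty\langle e^{-u\Sigma}\theta_*,x\rangle^2\,\mathrm du,\qquad K(x,x')=\gamma\int_0^\infty\langle e^{-u\Sigma}x,x'\rangle^2\,\mathrm du,$$

and write $Kf(x)=\mathbb E[K(x,X)f(X)]$.

**Theorem 4 (comparison with gradient flow).** *Assume (1) and $0<\gamma\le1/R_0$. Then $g=h+Kg$ almost everywhere for the law of $X$, and for every $p\in[1,\infty]$,*

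$$\Vert h(X)\Vert_p\le\Vert g(X)\Vert_p\le2\Vert h(X)\Vert_p.$$

A regular optimum puts $h(X)$, and hence $g(X)$, in some $L^p$ with $p>1$. By Hölder's inequality, $D(\beta)$ is then finite under a moment condition on $\ell_\beta(X)$. This is how Theorem 1 is obtained. Theorems 3 and 4 are proved in Appendices A and B.

## 3 Applications

### 3.1 Kernel methods with arbitrary input distributions

Let $X=\Phi(U)$, where $U$ is a random input in $\mathbb R^d$ and $\Phi:\mathbb R^d\to\mathcal H$ is a bounded measurable feature map. The functions $f_\theta(u)=\langle\theta,\Phi(u)\rangle$ form the reproducing kernel Hilbert space (RKHS) of the kernel $\langle\Phi(u),\Phi(u')\rangle$.

The uniform bound is restrictive here. Suppose that the kernel is nonzero, translation-invariant and vanishes at infinity, and that $U$ has unbounded support. If (b) held with some $a>0$, then $X$ would lie a.s. in a compact ellipsoid. But every set of full measure contains an infinite sequence of mutually distant inputs, whose feature vectors have equal norms and are nearly orthogonal. So (b) holds only with $a=0$. For Gaussian and Matérn kernels, the weak form (4) fails too: their RKHS is dense in $L^2$ [16], so (4) implies (b) by Fatou's lemma.

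In contrast, the moment condition holds almost up to the critical order of Remark 1, with no assumption on a density. We say that the kernel has *smoothness* $\nu>0$ if there is a constant $L$ with the following property. For every $\theta$ and every cube of side $\epsilon\le1$, some polynomial $\pi$ of degree at most $\nu$ satisfies

$$|f_\theta-\pi|\le L\epsilon^\nu\Vert\theta\Vert\quad\text{on the cube.}\tag{6}$$

By Taylor's formula, this holds if the RKHS embeds continuously in the Hölder space $C^\nu$. A kernel whose RKHS is the Sobolev space $H^m$, on $\mathbb R^d$ or periodic, has every smoothness $\nu<m-d/2$. The Gaussian kernel has every smoothness.

**Proposition 1.** *Assume that the kernel has smoothness $\nu$ and that $\mathbb E|U|^r<\infty$ for some $r>0$. Then $\mathbb E[\ell_c(X)^q]<\infty$ whenever $0<c<\frac{2\nu}{2\nu+d}$ and $0<cq<\frac r{r+d}$.*

The proof is in Appendix D. Pointwise asymptotics of the related leverage scores, in terms of the input density, are given in [13].

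**Corollary 1 (of Theorem 1).** *Under the assumptions of Proposition 1, let $\ell_s(\theta_*)<\infty$ and $0<\gamma\le1/R_0$. Then $\mathbb E\Vert\theta_n-\theta_*\Vert^2=O(n^{-\beta})$ and $\mathbb E\,\mathcal R(\theta_n)=O(n^{-\beta-1})$ for all*

$$0<\beta<\min\left(\frac{2\nu}{2\nu+d},\ \frac r{r+d}\min(s,1)\right).$$

*Proof.* Choose $\zeta<r/(r+d)$ such that $\zeta\min(s,1)\ge\beta$. Apply Theorem 1 with $a=0$, $c=\beta$ and $q=\zeta/\beta\ge1$. By (3), $\alpha_*=\min(s,\beta,\zeta s)=\beta$. ∎

Suppose that $U$ has moments of all orders. The exponent is then at least $\min(s,1)$ for the Gaussian kernel and at least $\min(s,1-\frac d{2m})$ for a Sobolev kernel. The latter is the exact exponent found in [3, Section 3.1] for uniform inputs on the torus and an optimum of regularity exactly $s$. For a given regularity of the optimum, the uniform distribution is thus a least favorable one on the torus.

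### 3.2 An exponent that depends on the step-size

Let $\mathcal H=\ell^2(\mathbb N)$ and $\theta_*=e_0$. Let $X=e_i\pm e_{i+1}$, where the index $i\ge0$ has probability $2^{-i-1}$ and the sign is uniform and independent. Then $R_0=2$, and $\Sigma$ is diagonal with $\lambda_i=3\cdot2^{-i-1}$ for $i\ge1$. The bounds of [3] only place the exponent between $0$ and $\infty$. We compute it from (5).

Set $t_i=g(e_i)$. By (13) in Appendix A, $w_i=2\lambda_it_i$. The average of $g(e_i\pm e_{i+1})$ over the sign is $t_i+t_{i+1}$, so the definition of $w_i$ gives

$$6t_i=\gamma\,(t_{i+1}+3t_i+2t_{i-1}),\qquad i\ge1.$$

For $\gamma\le1/2$, the polynomial $z^2-(6/\gamma-3)z+2$ has roots $z_\gamma\in(0,1)$ and $2/z_\gamma>2$. The larger root cannot contribute, because $\sum_i\lambda_it_i=\mathbb E\,g(X)<\infty$. Hence $t_i=t_0z_\gamma^i$ with $t_0>0$, and

$$\beta_*=1+\log_2(1/z_\gamma).$$

This exponent is about $3.13$ for $\gamma=1/2$ and tends to infinity as $\gamma\to0$. No formula involving only $\theta_*$ and the law of $X$ can therefore give the exponent of every problem.

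## 4 Robustness to model misspecification

We now run (2) with a square-integrable output that need not be a linear function of $X$.

**Corollary 2.** *Assume (1), and let $0<\gamma\le1/R_0$ and $n\ge1$.*

1. *(noisy outputs) If $\theta_*$ minimizes $\mathcal R$ and (a)–(c) hold, then*
$$\mathbb E\,\mathcal R(\theta_n)-\mathcal R(\theta_*)\le\frac{2C_s\mathcal E_n}{\gamma n}+2\gamma R_0\mathcal R(\theta_*).$$
2. *(optimum outside $\mathcal H$) If $Y=\sum_ib_i\lambda_i^{-1/2}\langle X,e_i\rangle$ in $L^2$, then for every $s\in(-1,0]$,*
$$\mathbb E\,\mathcal R(\theta_n)\le\frac8{(\gamma n)^{1+s}}\sum_i\frac{b_i^2}{\lambda_i^{1+s}}.$$

The first statement improves the decaying term of [3, Theorem 5]. The second gives the rate of [19, Theorem 3] for negative source exponents, with no regularity of the features and with step-size $1/R_0$. Both are proved in Appendix E.

## 5 Conclusion and research directions

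The speed of noiseless SGD depends on the regularity of the features only through its average against the cumulated residual. A more regular optimum makes this residual more integrable, so that SGD tolerates heavier tails in the regularity of the features. Formula (3) is the exact form of this trade-off.

Two questions remain. We do not know whether the dependence on $r$ in Corollary 1 is sharp. We also do not know the right analogue of Theorem 1 for unbounded features when $q>1$.

## A Proof of Theorem 3

This appendix uses (1) only through $\mathbb E\Vert X\Vert^2<\infty$ and the first inequality of (4). In all appendices, $X$ is independent of the iterates.

### A.1 Properties of the second moments

Let $P=I-\gamma\Sigma$, $Q=I-P^2$ and $Z_n=\gamma(\Sigma-X_n\otimes X_n)$. Then $\eta_n=(P+Z_n)\eta_{n-1}$ and $\mathbb EZ_n=0$. On bounded symmetric operators, define the order-preserving linear maps

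$$\mathcal D(A)=PAP,\qquad\mathcal V(A)=\mathbb E[Z_1AZ_1],\qquad\mathcal T=\mathcal D+\mathcal V.$$

By independence,

$$\mathbb E\langle\eta_{k+n},A\eta_{k+n}\rangle=\mathbb E\langle\eta_k,\mathcal T^n(A)\eta_k\rangle.\tag{7}$$

**Property 1.** *We have $\gamma\Sigma\preccurlyeq I$, $\ \gamma\Sigma\preccurlyeq Q\preccurlyeq2\gamma\Sigma$, $\ \mathcal V(I)\preccurlyeq Q/2$ and $\sum_{k\ge0}\mathcal T^k(\gamma\Sigma)\preccurlyeq I$. In particular, $\mathbb E\,g(X)\le\Vert\theta_*\Vert^2$.*

*Proof.* Since $\gamma R_0\le1$,

$$0\preccurlyeq\mathcal V(I)=\gamma^2\,\mathbb E\left[\Vert X\Vert^2X\otimes X\right]-\gamma^2\Sigma^2\preccurlyeq\gamma\Sigma-\gamma^2\Sigma^2.$$

With $Q=2\gamma\Sigma-\gamma^2\Sigma^2$, this gives the first three claims. It also gives $\gamma\Sigma\preccurlyeq Q-\mathcal V(I)=I-\mathcal T(I)$. Apply $\mathcal T^k$ and sum over $k$ to obtain the fourth. The bound on $\mathbb E\,g(X)$ follows from (7). ∎

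The next property is a variant of the last-iterate bound of [5], with a different proof. Minima of functions of $\Sigma$ are taken eigenvalue by eigenvalue.

**Property 2.** *For all $n\ge0$, $\ \mathcal T^n(Q)\preccurlyeq8\min\big(Q,\frac1{n+1}I\big)$.*

*Proof.* Write $A_n=\mathcal T^n(Q)$ and $F_n=\min((n+1)Q,I)$. Let $H_0=I$ and $H_k=(k+1)P^k-kP^{k-1}$, so that $(j+1)P^j=\sum_{k\le j}H_k$. For $A\succcurlyeq0$ and $j\le n$, the Cauchy–Schwarz inequality gives

$$(j+1)\mathcal D^j(A)\preccurlyeq\mathcal G_n(A):=\sum_{k=0}^nH_kAH_k.\tag{8}$$

Let $x\in[0,1)$ be an eigenvalue of $P$. The corresponding eigenvalue of $H_k$ is $x^k-kx^{k-1}(1-x)$, which lies in $[-1,1]$. The sum of its squares over $k\ge0$ is

$$2\sum_k(k+1)^2x^{2k}-2\sum_k(k+1)(k+2)x^{2k+1}=\frac{2(1-x)^2}{(1-x^2)^3}\le\frac2{1-x^2}.$$

These two facts show that $\mathcal G_n(Q)\preccurlyeq2F_n$. We also have $\sum_{j<n}\mathcal D^j(Q)=I-P^{2n}\preccurlyeq F_n$.

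We prove $(n+1)A_n\preccurlyeq8F_n$ by strong induction; the case $n=0$ is clear. From $\mathcal T^n=\mathcal D^n+\sum_{j<n}\mathcal D^j\mathcal V\mathcal T^{n-1-j}$ and $n+1=(j+1)+(n-j)$,

$$(n+1)A_n=(n+1)\mathcal D^n(Q)+\sum_{j<n}(j+1)\mathcal D^j\mathcal V(A_{n-1-j})+\sum_{j<n}\mathcal D^j\mathcal V\big((n-j)A_{n-1-j}\big).$$

Property 1 gives $\sum_kA_k\preccurlyeq2I$. By (8), the first two terms together are at most $\mathcal G_n(Q+\mathcal V(2I))\preccurlyeq2\mathcal G_n(Q)\preccurlyeq4F_n$. By induction, the last term is at most $\sum_{j<n}\mathcal D^j\mathcal V(8I)\preccurlyeq4F_n$. ∎

Applying (7) and Property 2 to the last $\lfloor n/2\rfloor$ iterations gives

$$\mathbb E\,\mathcal R(\theta_n)\le\frac1{2\gamma}\mathbb E\langle\eta_n,Q\eta_n\rangle\le\frac8{\gamma n}\,\mathbb E\Vert\eta_{\lceil n/2\rceil}\Vert^2.\tag{9}$$

### A.2 Proof of Theorem 3

Let $\kappa_i=1-(1-\gamma\lambda_i)^2$ be the eigenvalues of $Q$. Define

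$$m_{k,i}=\mathbb E\langle\eta_k,e_i\rangle^2,\qquad v_{0,i}=\langle\theta_*,e_i\rangle^2,\qquad v_{k+1,i}=\mathbb E\langle Z_{k+1}\eta_k,e_i\rangle^2,\qquad y_k=\sum_i\kappa_im_{k,i}.$$

Since $Z_{k+1}$ is centered and independent of $\eta_k$,

$$m_{0,i}=v_{0,i},\qquad m_{k+1,i}=(1-\kappa_i)m_{k,i}+v_{k+1,i}.\tag{10}$$

Property 1 gives

$$\sum_iv_{k+1,i}\le\frac{y_k}2,\qquad\sum_ky_k\le2\Vert\theta_*\Vert^2,\qquad2\gamma\,\mathbb E\,\mathcal R(\theta_k)\le y_k\le4\gamma\,\mathbb E\,\mathcal R(\theta_k).\tag{11}$$

Hence $S_i=\sum_km_{k,i}$ is finite, and $\bar v_i=\sum_kv_{k,i}$ is summable over $i$. As $m_{k,i}\le\bar v_i$ and $m_{k,i}\to0$, dominated convergence gives $\mathbb E\Vert\eta_k\Vert^2\to0$. By (10) and (11), the difference $\mathbb E\Vert\eta_k\Vert^2-\mathbb E\Vert\eta_{k+1}\Vert^2$ lies between $y_k/2$ and $y_k$. Therefore

$$\frac12\sum_{k\ge n}y_k\le\mathbb E\Vert\eta_n\Vert^2\le\sum_{k\ge n}y_k.\tag{12}$$

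Summing (10) over $k$ gives $\bar v_i=\kappa_iS_i$. Summing the identity

$$v_{k+1,i}=\gamma^2\,\mathbb E\left[\langle\eta_k,X\rangle^2\langle X,e_i\rangle^2\right]-\gamma^2\lambda_i^2m_{k,i}$$

gives $\bar v_i=w_i-\gamma^2\lambda_i^2S_i$. Together, these yield

$$w_i=2\gamma\lambda_iS_i=2\lambda_ig(e_i),\qquad w_i/2\le\bar v_i\le w_i.\tag{13}$$

Let $G_i$ be a geometric random variable with $\mathbb P(G_i=j)=\kappa_i(1-\kappa_i)^{j-1}$ for $j\ge1$. By (10), $m_{k,i}=\sum_{l\le k}(1-\kappa_i)^{k-l}v_{l,i}$. So for every non-negative, non-decreasing function $\psi$,

$$\Psi:=\sum_{k\ge0}\psi(k+1)y_k=\sum_i\sum_{l\ge0}v_{l,i}\,\mathbb E\,\psi(l+G_i)\ \ge\ \frac12\sum_iw_i\,\mathbb E\,\psi(G_i).\tag{14}$$

Taking $\psi(x)=\mathbf 1_{\{x>n\}}$ and using (12) proves the lower bound in conclusion 1.

Now take $\psi(x)=\min(x,n)^\beta$. Then $\Psi<\infty$, $\psi(0)=0$, and $\psi(x+x')\le\frac32\psi(x)+C\psi(x')$ for a constant $C$ depending only on $\beta$. By (11), $\sum_{i,l}v_{l,i}\psi(l)\le\Psi/2$. The identity in (14) then gives $\Psi\le\frac34\Psi+C\sum_iw_i\,\mathbb E\,\psi(G_i)$, that is,

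$$\sum_{k\ge0}\min(k+1,n)^\beta y_k\le4C\sum_iw_i\,\mathbb E\left[\min(G_i,n)^\beta\right].\tag{15}$$

The bounds $\mathbb P(G_i>x)\le e^{1-\kappa_ix}$ and $\mathbb P(G_i<x)\le\kappa_ix$ show that $\mathbb E\,G_i^\beta\asymp\kappa_i^{-\beta}\asymp(\gamma\lambda_i)^{-\beta}$. By (12), the left side of (15) is at least $n^\beta\mathbb E\Vert\eta_n\Vert^2$. This proves the upper bound in conclusion 1, and conclusion 2 follows from (9).

Finally, let $n\to\infty$ in (15) and take $\psi(x)=x^\beta$ in (14). We obtain $\sum_k(k+1)^\beta y_k\asymp\gamma^{-\beta}D(\beta)$. Conclusion 3 follows from (11), (12) and $\sum_{j\le k}(j+1)^{\beta-1}\asymp(k+1)^\beta$. ∎

## B Proof of Theorems 4 and 1

### B.1 Proof of Theorem 4

Fix $x\in\mathcal H$ and let $x_u=e^{-u\Sigma}x$. Expanding one iteration of SGD gives

$$\mathbb E\langle\eta_{k+1},x_u\rangle^2-\mathbb E\langle\eta_k,x_u\rangle^2=-2\gamma\,\mathbb E\left[\langle\eta_k,x_u\rangle\langle\eta_k,\Sigma x_u\rangle\right]+\gamma^2\,\mathbb E\left[\langle\eta_k,X\rangle^2\langle X,x_u\rangle^2\right].$$

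The first term on the right equals $\gamma\frac{\mathrm d}{\mathrm du}\mathbb E\langle\eta_k,x_u\rangle^2$. Let $g_n(x)=\gamma\sum_{k<n}\mathbb E\langle\eta_k,x\rangle^2$. Summing over $k<n$,

$$-\frac{\mathrm d}{\mathrm du}g_n(x_u)+\mathbb E\langle\eta_n,x_u\rangle^2=\langle\theta_*,x_u\rangle^2+\gamma\,\mathbb E\left[g_n(X)\langle X,x_u\rangle^2\right].$$

We have $g_n(x)\le\gamma n\Vert\theta_*\Vert^2\Vert x\Vert^2$, and $x_u\to0$ because $\Sigma$ is injective. Integrating over $u\ge0$ therefore gives

$$g_n+r_n=h+Kg_n,\qquad\text{where}\quad r_n(x)=\int_0^\infty\mathbb E\langle\eta_n,x_u\rangle^2\,\mathrm du\ge0.\tag{16}$$

The kernel $K$ is non-negative and symmetric, and for $\Vert x\Vert^2\le R_0$,

$$\mathbb E\,K(x,X)=\gamma\int_0^\infty\langle x,\Sigma e^{-2u\Sigma}x\rangle\,\mathrm du=\frac\gamma2\Vert x\Vert^2\le\frac12.$$

By Schur's test, $K$ has norm at most $1/2$ on every $L^p$. Indeed, this is immediate for $p=\infty$. For $p<\infty$ and $f\ge0$, Jensen's inequality gives $(Kf)^p\le2^{1-p}K(f^p)$, and symmetry gives $\mathbb E[K(f^p)(X)]\le\frac12\mathbb E[f(X)^p]$.

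Thus (16) implies $\Vert g_n(X)\Vert_p\le\Vert h(X)\Vert_p+\frac12\Vert g_n(X)\Vert_p$. Since $g_n(X)$ is bounded, we get $\Vert g_n(X)\Vert_p\le2\Vert h(X)\Vert_p$. The upper bound follows because $g_n$ increases to $g$.

Finally, $\mathbb E\,r_n(X)=\frac12\mathbb E\Vert\eta_n\Vert^2\to0$. Passing to the limit in $L^1$ in (16) gives $g=h+Kg$, and in particular $g\ge h$. ∎

### B.2 Proof of Theorem 1

We use the following interpolation inequality. Embeddings of this type appear in [20].

**Lemma 1.** *Under (b), for all $t\in(0,1]$ and $\theta\in\mathcal H$,*

$$\big\Vert\langle\theta,X\rangle^2\big\Vert_{1/(1-t)}\le R_a^t\,\langle\theta,\Sigma^{1-t(1-a)}\theta\rangle.$$

*Proof.* For $t=1$ this is the Cauchy–Schwarz inequality, so let $t<1$. By Fatou's lemma, we may assume that $\theta$ has finitely many nonzero coordinates. Put $V=\langle\theta,\Sigma^{1-t(1-a)}\theta\rangle$ and, for $z\in\mathbb C$,

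$$W_z=\sum_i\lambda_i^{(z-t)(1-a)/2}\langle\theta,e_i\rangle\langle X,e_i\rangle.$$

If $\operatorname{Re}z=0$, then $\mathbb E|W_z|^2=V$. If $\operatorname{Re}z=1$, then $|W_z|^2\le R_aV$ a.s., by (b) and Cauchy–Schwarz.

Let $\xi$ be a real random variable with finitely many values and $\mathbb E|\xi|^{2/(1+t)}=1$. The function

$$z\mapsto\mathbb E\left[W_z\operatorname{sign}(\xi)\,|\xi|^{(1+z)/(1+t)}\right]$$

is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. Its modulus is at most $V^{1/2}$ on the left edge and $(R_aV)^{1/2}$ on the right edge. Hadamard's three-lines theorem at $z=t$ gives $|\mathbb E[\langle\theta,X\rangle\xi]|\le(R_a^tV)^{1/2}$. The lemma follows by duality between $L^{2/(1+t)}$ and $L^{2/(1-t)}$. ∎

Set $t=\tau/q\in(0,1]$. Theorem 4, Minkowski's integral inequality and Lemma 1 give

$$\Vert g(X)\Vert_{1/(1-t)}\le2R_a^t\int_0^\infty\langle\theta_*,\Sigma^{1-t(1-a)}e^{-2u\Sigma}\theta_*\rangle\,\mathrm du=R_a^t\,\ell_{t(1-a)}(\theta_*).$$

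Since $\alpha=(1-\tau)a+\tau c$, Hölder's inequality for sums gives $\ell_\alpha\le\ell_a^{1-\tau}\ell_c^\tau$. Hence $\Vert\ell_\alpha(X)\Vert_{1/t}\le R_a^{1-\tau}T^\tau$. Hölder's inequality for expectations now yields

$$\mathbb E\left[g(X)\ell_\alpha(X)\right]\le B.\tag{17}$$

Take $\beta=s+1$, which exceeds both $s$ and $\alpha$. Then $\min(1,x^{-\beta})$ is at most $x^{-s}$ and at most $x^{-\alpha}$. Use the first bound for the first term of $w_i$ and the second bound for its second term. By (17),

$$\sum_iw_i\min\left(1,(\gamma n\lambda_i)^{-\beta}\right)\le\frac{\ell_s(\theta_*)}{(\gamma n)^s}+\frac{\gamma\,\mathbb E[g(X)\ell_\alpha(X)]}{(\gamma n)^\alpha}\le\mathcal E_n.$$

Conclusions 1 and 2 follow from Theorem 3.

By (a) and (17), $D(\alpha_*)<\infty$. Theorem 3 then shows that $\sum_k(k+1)^{\alpha_*-1}\Vert\eta_k\Vert^2$ has finite expectation. The sequence $\Vert\eta_k\Vert$ is non-increasing, because each $I-\gamma X_k\otimes X_k$ is a contraction. So $n^{\alpha_*}\Vert\eta_n\Vert^2$ is at most a constant times the tail $k\ge n/2$ of this series, which tends to zero a.s. and in $L^1$. The statement on the risk follows from (9). ∎

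### B.3 Proof of Remark 3

Appendix A and identity (16) hold under (4) and (c), so it suffices to prove (17) for $q=1$. First, (4) and Property 1 give

$$\mathbb E\left[g(X)\ell_a(X)\right]\le R_a\,\mathbb E\,g(X)\le R_a\,\ell_0(\theta_*).\tag{18}$$

Next, let $\rho_n$ be the smallest constant such that $\mathbb E[g_n(X)X\otimes X]\preccurlyeq\rho_n\Sigma$. It is finite by (4). We have $Kg_n(x)\le\frac12\gamma\rho_n\Vert x\Vert^2$ and, by Cauchy–Schwarz, $h(x)\le\frac12\ell_a(x)\ell_{1-a}(\theta_*)$. By (16) and (4), it follows that $\rho_n\le\frac12R_a\ell_{1-a}(\theta_*)+\frac12\rho_n$. Therefore

$$\mathbb E\left[g(X)\ell_c(X)\right]\le\sup_n\rho_n\operatorname{Tr}\Sigma^{1-c}\le R_aT\,\ell_{1-a}(\theta_*).\tag{19}$$

The Stein–Weiss theorem [18] states that a linear map with norm at most $M_j$ from the weighted space $L^2(u_j)$ to $L^2(v_j)$, for $j=0,1$, has norm at most $M_0^{1-\tau}M_1^\tau$ from $L^2(u_0^{1-\tau}u_1^\tau)$ to $L^2(v_0^{1-\tau}v_1^\tau)$. Inequalities (18) and (19) hold for every $\theta_*$. They are two such bounds for the linear map

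$$\theta_*\mapsto\left(\gamma^{1/2}\langle\eta_k,X\rangle\langle X,e_i\rangle\right)_{k,i},$$

with $u_0=1$, $u_1=\lambda_i^{a-1}$, $v_0=\lambda_i^{-a}$ and $v_1=\lambda_i^{-c}$. Hence $\mathbb E[g(X)\ell_\alpha(X)]\le R_aT^\tau\ell_{\tau(1-a)}(\theta_*)=B$. ∎

## C Proof of Theorem 2

**Lemma 2.** *There is $\delta_s>0$, depending only on $s$, with the following property. For all $N\ge1$ and $0<\gamma\le1/2$, some finite-dimensional problem in $\mathcal P$ satisfies, whenever $N\le\gamma n\le3N$,*

$$\min\left(\mathbb E\Vert\eta_n\Vert^2,\ N\,\mathbb E\,\mathcal R(\theta_n)\right)\ge\delta_s\left(N^{-s}+\gamma N^{-\alpha}\right).$$

*Proof.* We use the inequality $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

Suppose first that $N^{-s}\ge\gamma N^{-\alpha}$. In dimension one, take $X=\mu^{1/2}$ and $\theta_*=\mu^{s/2}$ with $\mu=1/(4N)$. This problem is in $\mathcal P$. It satisfies $\eta_n^2=(1-\gamma\mu)^{2n}\mu^s\ge e^{-3}(4N)^{-s}$ and $\mathcal R(\theta_n)=\eta_n^2/(8N)$, which proves the claim in this case.

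Otherwise $\gamma N^{-\alpha}>N^{-s}$, so that $\alpha<s$. If $\tau=1$, set $p=1$. If $\tau<1$, set $p=N^{-q(c-a)}$, and note that $\alpha<s$ then implies $q(c-a)<1-a$. In both cases, the numbers $\lambda=p^{1/(1-a)}$ and $b^2=N^{-c}p^{-1/q}$ satisfy

$$\frac1N\le\lambda\le1,\qquad b^2\le N^{-a},\qquad Npb^2\ge1,\qquad p^{1/q}\lambda^{a-c}\le1,\qquad\lambda^sb^2=N^{-\alpha}.\tag{20}$$

Let $J=\lceil4Npb^2\rceil$ and $\mu=pb^2/J$, so that $\frac1{5N}\le\mu\le\frac1{4N}$. In $\mathbb R^{J+1}$, take

$$\theta_*=\lambda^{s/2}e_0,\qquad X=\begin{cases}\lambda^{a/2}e_0\pm b\,e_j&\text{with probability }p,\\0&\text{otherwise,}\end{cases}$$

where the sign and the index $j\in\{1,\dots,J\}$ are uniform and independent. Then $\Sigma=\operatorname{diag}(\lambda,\mu,\dots,\mu)$, $\ell_s(\theta_*)=1$ and $\Vert X\Vert^2\le2$. By (20),

$$\ell_a(X)\le1+b^2\mu^{-a}\le6,\qquad\Vert\ell_c(X)\Vert_q=p^{1/q}\left(\lambda^{a-c}+b^2\mu^{-c}\right)\le6.$$

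So this problem is in $\mathcal P$.

Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_J$, and let $z_k=\mathbb E\Vert\Pi\eta_k\Vert^2$. Since $\Vert\Pi X\Vert^2=b^2$ whenever $X\ne0$,

$$z_{k+1}=(1-2\gamma\mu)z_k+\gamma^2b^2\,\mathbb E\langle\eta_k,\Sigma\eta_k\rangle.$$

Jensen's inequality gives $\mathbb E\langle\eta_k,\Sigma\eta_k\rangle\ge\lambda\langle\mathbb E\eta_k,e_0\rangle^2=\lambda^{1+s}(1-\gamma\lambda)^{2k}$. For $N\le\gamma n\le3N$, we have $(1-2\gamma\mu)^n\ge e^{-3}$ and $\gamma\lambda n\ge1$. Hence

$$z_n\ge e^{-3}\gamma^2b^2\lambda^{1+s}\sum_{k<n}(1-\gamma\lambda)^{2k}\ge e^{-3}\,\frac{1-e^{-2}}2\,\gamma b^2\lambda^s\ge\frac{\gamma N^{-\alpha}}{50}.$$

We conclude using $\mathbb E\Vert\eta_n\Vert^2\ge z_n$ and $\mathbb E\,\mathcal R(\theta_n)\ge\mu z_n/2\ge z_n/(10N)$. ∎

Conclusion 1 of Theorem 2 is the case $N=\gamma n$ of Lemma 2.

For conclusion 2, we combine infinitely many such problems. For $j\ge1$, let $\pi_j=2^{-j}$ and $\sigma_j=\pi_j^{c/(1-c)}$. Let $n_j$ be an integer, to be chosen below, such that $\pi_jn_j\ge8$ and $N_j:=\gamma\sigma_j\pi_jn_j/2\ge1$. Let $(\mathcal H_j,X^{(j)},\theta_*^{(j)})$ be the problem given by Lemma 2 for $N_j$ and the step-size $\gamma\sigma_j$. On $\mathcal H=\bigoplus_j\mathcal H_j$, define

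$$X=\sigma_j^{1/2}X^{(j)}\ \text{ with probability }\pi_j,\qquad\theta_*=\sum_j\pi_j^{1/2}(\pi_j\sigma_j)^{s/2}\,\theta_*^{(j)}.$$

The covariance of block $j$ is multiplied by $\pi_j\sigma_j$, so $\ell_s(\theta_*)\le\sum_j\pi_j=1$. For $0\le\beta\le c$, the value of $\ell_\beta$ on the features of block $j$ is multiplied by $\sigma_j^{1-\beta}\pi_j^{-\beta}=\pi_j^{(c-\beta)/(1-c)}\le1$. The combined problem is therefore in $\mathcal P$.

Condition on the number $k$ of samples drawn from block $j$ up to time $n_j$. The component of $\eta_{n_j}$ in $\mathcal H_j$ is then distributed as $\pi_j^{1/2}(\pi_j\sigma_j)^{s/2}$ times the error of problem $j$ after $k$ iterations with step-size $\gamma\sigma_j$. By Chebyshev's inequality, $N_j\le\gamma\sigma_jk\le3N_j$ with probability at least $1/2$. Lemma 2 thus gives

$$\mathbb E\Vert\eta_{n_j}\Vert^2\ge\delta'_j\,n_j^{-\alpha_*},\qquad\mathbb E\,\mathcal R(\theta_{n_j})\ge\delta'_j\,n_j^{-\alpha_*-1},$$

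where $\delta'_j>0$ depends only on $j,\gamma,s,c,a,q$. It remains to choose an increasing sequence $(n_j)$ such that $\varepsilon_{n_j}\le\delta'_j/j$. ∎

## D Proof of Proposition 1

The proof combines bases of maximal volume, as in [1], with a leave-one-out argument, as in [9]. Constants $C$ may depend on the kernel, on the law of $U$ and on the exponents.

Let $\Delta$ be the dimension of the space of polynomials of degree at most $\nu$, and let $\epsilon_j=(\Delta+1)L2^{-j\nu}$ for $j\ge0$. Let $\Lambda_j\in[0,\infty]$ be the smallest number, depending on $U$, such that

$$|f_\theta(U)|\le\Delta\,\Lambda_j^{1/2}\Vert\Sigma^{1/2}\theta\Vert+\epsilon_j\Vert\theta\Vert\qquad\text{for all }\theta\in\mathcal H.\tag{21}$$

It suffices to consider a countable dense set of vectors $\theta$, so $\Lambda_j$ and the events below are measurable.

*Step 1: few sample points are exposed.* Draw independent inputs $U_1,\dots,U_n$, with $n\ge2$ and $U_1=U$. Call an index $l$ *exposed* if some $\theta$ satisfies

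$$|f_\theta(U_l)|>\Delta\max_{i\ne l}|f_\theta(U_i)|+\epsilon_j\Vert\theta\Vert.$$

Fix a dyadic cube of side $2^{-j}$. The sample points in this cube define evaluation functionals on the polynomials. Among these functionals, choose a basis of their span with maximal volume. It has at most $\Delta$ elements. By Cramer's rule, each remaining functional is a combination of the basis with coefficients in $[-1,1]$. Together with (6), this shows that no remaining index is exposed.

Each cube thus contains at most $\Delta$ exposed indices. Let $\mathcal N$ be the number of cubes that contain a sample point. By exchangeability, $\mathbb P(1\text{ is exposed})\le\Delta\,\mathbb E[\mathcal N]/n$.

*Step 2: the tail of $\Lambda_j$.* Condition on a value of $U_1$ for which $\Lambda_j>n$. Choose $\theta$ such that $|f_\theta(U_1)|>\Delta\sqrt n\,\Vert\Sigma^{1/2}\theta\Vert+\epsilon_j\Vert\theta\Vert$. By Markov's inequality, with probability at least $(1-1/n)^{n-1}\ge1/e$, all $i\ge2$ satisfy $|f_\theta(U_i)|\le\sqrt n\,\Vert\Sigma^{1/2}\theta\Vert$. In that event, index $1$ is exposed.

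For $\rho\ge1$, at most $(4\rho2^j)^d$ cubes meet the ball of radius $\rho$. Therefore

$$\mathbb P(\Lambda_j>n)\le\frac{e\Delta\,\mathbb E[\mathcal N]}n\le e\Delta\left(\frac{(4\rho2^j)^d}n+\frac{\mathbb E|U|^r}{\rho^r}\right).$$

Take $n=2^{jd}y$ with an integer $y\ge2$, and $\rho=y^{1/(r+d)}$. Then $\mathbb P(2^{-jd}\Lambda_j>y)\le Cy^{-r/(r+d)}$, uniformly in $j$. Since $cq<r/(r+d)$, we get $\sup_j\mathbb E[(2^{-jd}\Lambda_j)^{cq}]<\infty$.

Choose $d'>d$ such that $\omega:=2\nu/(2\nu+d')>c$, and let $M=1+\sup_j2^{-jd'}\Lambda_j$. Then

$$\mathbb E[M^{cq}]\le1+\sum_{j\ge0}2^{-j(d'-d)cq}\,\mathbb E\left[(2^{-jd}\Lambda_j)^{cq}\right]<\infty.$$

*Step 3: from $M$ to $\ell_c(X)$.* Let $\Pi_\lambda$ be the spectral projection of $\Sigma$ onto $(0,\lambda]$. Taking $\theta=\Pi_\lambda X$ in (21) gives, for all $j\ge0$,

$$\Vert\Pi_\lambda X\Vert\le\Delta\,(M\lambda2^{jd'})^{1/2}+\epsilon_j.$$

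If $M\lambda\le1$, choose $j$ such that $2^j\le(M\lambda)^{-1/(2\nu+d')}<2^{j+1}$. Otherwise, use (1). In both cases, $\Vert\Pi_\lambda X\Vert^2\le C\min(1,(M\lambda)^\omega)$. Since $0<c<\omega$,

$$\ell_c(X)=c\int_0^\infty\lambda^{-c-1}\Vert\Pi_\lambda X\Vert^2\,\mathrm d\lambda\le CM^c.$$

Hence $\mathbb E[\ell_c(X)^q]\le C\,\mathbb E[M^{cq}]<\infty$. ∎

## E Proof of Corollary 2

For conclusion 1, we use the decomposition of [3, Appendix E]. Let $\xi_l=Y_l-\langle\theta_*,X_l\rangle$, and let $\tilde\theta_n$ be the SGD iterates for the outputs $\langle\theta_*,X_l\rangle$. Then

$$\theta_n-\tilde\theta_n=\gamma\sum_{l=1}^n(P+Z_n)\cdots(P+Z_{l+1})\,\xi_lX_l.$$

Optimality of $\theta_*$ gives $\mathbb E[\xi_lX_l]=0$, so the cross terms between different indices $l$ have zero expectation. By Property 1,

$$\mathbb E\Vert\Sigma^{1/2}(\theta_n-\tilde\theta_n)\Vert^2=\gamma\,\mathbb E\Big[\xi_1^2\Big\langle X_1,\sum_{k<n}\mathcal T^k(\gamma\Sigma)X_1\Big\rangle\Big]\le2\gamma R_0\mathcal R(\theta_*).$$

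The excess risk is at most $\Vert\Sigma^{1/2}(\tilde\theta_n-\theta_*)\Vert^2+\Vert\Sigma^{1/2}(\theta_n-\tilde\theta_n)\Vert^2$. Theorem 1 bounds the expectation of the first term by $2C_s\mathcal E_n/(\gamma n)$.

For conclusion 2, suppose first that finitely many $b_i$ are nonzero. The model is then noiseless with $\theta_*=\sum_ib_i\lambda_i^{-1/2}e_i$. By (7) and Property 2,

$$\mathbb E\,\mathcal R(\theta_n)\le\frac1{2\gamma}\langle\theta_*,\mathcal T^n(Q)\theta_*\rangle\le8\sum_ib_i^2\min\Big(1,\frac1{\gamma n\lambda_i}\Big)\le8\sum_i\frac{b_i^2}{(\gamma n\lambda_i)^{1+s}}.$$

Replacing the outputs $Y_l$ by $Y_l'$ moves $\theta_n$ by at most $\gamma R_0^{1/2}\sum_{l\le n}|Y_l-Y_l'|$. For fixed $n$, the quantity $\mathbb E\,\mathcal R(\theta_n)$ is therefore continuous with respect to $Y\in L^2$. The general case follows by truncating the series that defines $Y$. ∎
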